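# The Complexity of Learning Circuits over a Finite Basis with Value Injection Queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how the available gates determine the difficulty of exactly learning an acyclic circuit, of arbitrary depth and topology, with value injection queries. A basis is a finite set of gate functions on a finite alphabet, including the constants that may serve as default values. We show that, up to polynomial-time Turing equivalence, the learning problems of bases are exactly the extension problems of NP, which ask whether a given set is contained in a solution. Every extension problem is realized by eleven gates of fan-in at most two, on an alphabet that depends on the problem. Thus learning is equivalent to factoring for one basis, and to graph isomorphism for another. If P ≠ NP, there are infinitely many levels of difficulty between polynomial time and NP-hardness, and it is undecidable whether a basis is learnable in polynomial time. On two symbols, by contrast, we give a complete dichotomy, under the convention that a gate may read a wire more than once. Learning takes polynomial time if all gates are affine, AND or NAND, or if all are affine, OR or NOR. It is NP-hard for every other Boolean basis.

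## 1 Introduction

We consider the value injection model of Angluin, Aspnes, Chen and Wu [4]. A learner overrides any wires it likes in a hidden circuit and is told the resulting value of the output wire. Its task is to predict the outcome of every such experiment. The model was motivated by gene regulatory networks, where the experimenter often knows what kinds of interaction can occur but not how they are connected.

Circuits of constant fan-in, constant alphabet size and logarithmic depth are learnable in polynomial time, while learning AND/OR circuits of fan-in two and arbitrary depth is NP-hard [4]. Angluin, Aspnes, Chen and Reyzin [3] handle large alphabets and arbitrary depth when fan-in and shortcut width are bounded. Probabilistic gates are treated in [2]. The authors of [3] are interested in how alphabet size affects learnability, and they end by asking whether the efficiently learnable circuits correspond to a natural class of problems in complexity theory.

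In other query models, such questions have been answered by classifying all finite sets of operations. Dalmau [8] shows that the formulas over a Boolean basis are either efficiently learnable or cryptographically hard to predict with membership queries; see also ten Cate [14]. Chen and Valeriote [7] complete a classification for conjunctive queries over finite structures. Together with the dichotomy for constraint satisfaction on all finite domains [6, 15], these results might suggest that every set of gates is either easy or NP-hard under value injection.

Some neighboring problems are less orderly. Feder and Vardi [9] and Bodirsky and Grohe [5] show that several extensions of finite-domain constraint satisfaction can express general computations and so have no dichotomy unless P = NP. Idziak, Kawałek and Krzaczkowski [11] find finite algebras whose input-output circuit equivalence problem has intermediate complexity, assuming the Exponential Time Hypothesis and a conjectured circuit lower bound. None of these problems permits internal wires to be overridden.

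In this paper we determine which complexities occur for value injection over a fixed finite basis. Learning is always equivalent to a problem of extending a partial solution of an NP search problem (Theorem 1). Our main result is the converse: every such extension problem is equivalent to learning the circuits over some basis of fan-in two (Theorem 4). The alphabet is finite but depends on the problem, and the basis supplies two default values. Hardness results based on factoring are familiar in learning theory [12]. Here the reduction goes in both directions, and the target may be any circuit that can be assembled from the gates. It follows that, unless P = NP, there is neither a dichotomy nor a decidable description of the efficiently learnable bases (Corollary 13).

Finally, we show that on two symbols there is a dichotomy with a simple criterion (Theorem 14). In contrast to [8], the answer is not determined by the functions that the basis can compute. For example, NAND circuits of bounded fan-in are learnable in polynomial time at every depth.

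## 2 Preliminaries

### 2.1 Circuits and experiments

We use the terminology of [3]. Let $\Sigma$ be a finite alphabet of size $s$. A **gate function** is a map $g:\Sigma^k\to\Sigma$; if $k=0$ it is a **constant**. A **gate** is a gate function together with a $k$-tuple of input wires, in which repetitions are allowed. A **circuit** assigns a gate to each of $n$ wires so that the input relation is acyclic. One wire is designated as the output.

A **basis** $\Gamma$ is a finite set of gate functions containing at least one constant. A **$\Gamma$-circuit** uses only functions from $\Gamma$. In particular, the default values of its input wires are constants in $\Gamma$.

An **experiment** $e$ either **fixes** a wire $w$ to a value $e(w)\in\Sigma$ or leaves it **free**, written $e(w)=*$. Free wires are evaluated by their gates, and $C(e)$ denotes the value of the output. We write $e|_{w=\sigma}$ for $e$ with $w$ fixed to $\sigma$. Two circuits with the same wires and output wire are **behaviorally equivalent** if they agree on all experiments. Let $\mathrm{INEQ}(\Gamma)$ be the set of pairs of such $\Gamma$-circuits that are not behaviorally equivalent.

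### 2.2 The learning problems

The learner is given the wires and the output wire of an unknown $\Gamma$-circuit $C^*$. A **value injection query** $e$ returns $C^*(e)$. The learner must produce a circuit behaviorally equivalent to $C^*$. The basis is fixed, and all algorithms are deterministic.

We say that **learning $\Gamma$ is equivalent to** a language $A$ if, for every oracle $X$, there is a polynomial-time learner with access to $X$ if and only if $A\in\mathrm P^X$.

### 2.3 Extension problems

Let $R(x,Y)$ be a polynomial-time predicate of a string $x\in\{0,1\}^m$ and a set $Y\subseteq\{1,\dots,m\}$. If it holds, $Y$ is a **solution** for $x$. The **extension problem** of $R$ is
$$\mathrm{EXT}(R)=\{(x,S): R(x,Y)\text{ holds for some }Y\supseteq S\}.$$
We encode $(x,S)$ with $2m$ bits.

An oracle for $\mathrm{EXT}(R)$ also lets us find a solution containing $S$, when there is one. Consider the elements in turn, and add each one that keeps the set extendable. The final set is maximal among extendable sets and is therefore a solution.

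Here are three examples, with $x$ padded as necessary.

- **Satisfiability.** Let $Y$ be the set of true variables in a satisfying assignment of the formula $x$. Then $\mathrm{EXT}(R)$ is NP-complete.
- **Factoring.** Let $Y$ be the set of positions of the ones in a fixed encoding of the sorted prime factorization of $x$. This can be checked in polynomial time [1]. The solution is unique, so $\mathrm{EXT}(R)$ is equivalent to factoring.
- **Graph isomorphism.** Let $x$ encode two graphs, and let $Y$ be an isomorphism, viewed as a set of pairs. Extending $S$ is an isomorphism problem for vertex-colored graphs, so $\mathrm{EXT}(R)$ is equivalent to graph isomorphism.

## 3 Every Learning Problem Is an Extension Problem

In this section we show that learning a hidden circuit is exactly as hard as comparing two visible ones.

**Theorem 1.** *For every basis $\Gamma$, learning $\Gamma$ is equivalent to $\mathrm{INEQ}(\Gamma)$, and also to $\mathrm{EXT}(R)$ for some polynomial-time predicate $R$.*

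The learner is assembled from tools of [4], as presented in [3]: wrong gates, the processing of counterexamples, and the greedy Circuit Builder.

Let $\gamma$ be a gate with function $g$ and inputs $u_1,\dots,u_k$, all different from $w$. It is **wrong** for $w$ in $C$ if some experiment $e$ fixes these inputs, leaves $w$ free, and satisfies
$$C(e)\ne C\big(e|_{w=g(e(u_1),\dots,e(u_k))}\big).$$
These two experiments are a **witness pair**. Being wrong depends only on the behavior of $C$, and the gate that $w$ has in $C$ is never wrong.

**Lemma 2** (essentially [4]). *Circuits $C$ and $D$ are inequivalent if and only if the gate of some wire $w$ in $D$ is wrong for $w$ in $C$. Given $D$ and an experiment $e$ with $C(e)\ne D(e)$, such a wire can be found with at most $n+1$ queries to $C$.*

*Proof.* If the circuits are equivalent, they have the same wrong gates, so no gate of $D$ is wrong in $C$.

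Suppose $C(e)\neq D(e)$. Fix the free wires of $e$ one at a time, in a topological order of $D$, each to the value it has in $D$ under $e$. The output of $C$ begins as $C(e)$ and ends as $D(e)$. A step at which it changes gives a witness pair for the gate in $D$ of the wire being fixed. □

**Lemma 3.** *There is a polynomial-time predicate $R$ such that $\mathrm{EXT}(R)$ and $\mathrm{INEQ}(\Gamma)$ reduce to each other in polynomial time. With an oracle for either, an experiment distinguishing two inequivalent $\Gamma$-circuits can be found in polynomial time.*

*Proof.* Define $Y(e)=\{(u,v):e(u)=e(v)\ne *\}$. Let $x$ encode a pair $(C,D)$, padded to length at least $n^2$. Let $R(x,Y)$ say that $C(e)\ne D(e)$ for some $e$ with $Y(e)=Y$. Such a $Y$ must be an equivalence relation, with at most $s$ classes, on the set of fixed wires. There are therefore at most $s^s$ experiments to try, and $R$ is a polynomial-time predicate. Taking $S=\emptyset$ reduces $\mathrm{INEQ}(\Gamma)$ to $\mathrm{EXT}(R)$, and a solution yields a distinguishing experiment.

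For the other reduction, view $S$ as an undirected graph on the wires that it mentions. Then $Y(e)\supseteq S$ exactly when $e$ fixes each component to a single value. If $S$ mentions the output, the answer is no.

Otherwise, choose a representative of each component. In both circuits, give all mentioned wires the same constant gate, and replace each occurrence of a mentioned wire as an input by its representative. Call the results $C_S$ and $D_S$. They agree with $C$ and $D$, respectively, whenever $Y(e)\supseteq S$. Moreover, in any experiment we may fix every component to the value of its representative without changing the output of $C_S$ or $D_S$. Hence $(x,S)\in\mathrm{EXT}(R)$ if and only if $(C_S,D_S)\in\mathrm{INEQ}(\Gamma)$. □

**Testing with a learner.** Given $(C,D)$, run the learner with target $C$ and evaluate each of its queries on $D$ as well. If some answer differs, the circuits are inequivalent. If none does, the run is also a run with target $D$, so its output is equivalent to both circuits.

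**Learning with a tester.** An oracle for $\mathrm{INEQ}(\Gamma)$ lets us decide whether a gate $\gamma$ over $\Gamma$ is wrong for $w$ in a known $\Gamma$-circuit $H$. Form $H_1$ from $H$ by giving constant gates to the inputs of $\gamma$. Form $H_2$ from $H_1$ by giving the gate $\gamma$ to $w$. Both circuits are acyclic. The first experiment of a witness pair distinguishes them. Conversely, a distinguishing experiment leaves $w$ free, and it yields a witness pair once any free inputs of $\gamma$ are fixed to their constant values.

The learner keeps a list of candidates for each wire $w$. Initially the list contains all gates over $\Gamma$ that do not read $w$. It repeats the following steps.

1. Build a circuit $H$ by repeatedly placing a wire that has a candidate whose inputs are already placed.
2. For every wire $w$ and every gate over $\Gamma$ that is wrong for $w$ in $H$, find a witness pair and query both experiments.
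3. If all answers agree with $H$, output $H$. Otherwise, use Lemma 2 to find a gate of $H$ that is wrong in $C^*$, and delete it from its list.

The gates of $C^*$ are never deleted. Step 1 therefore succeeds, because the first unplaced wire in a topological order of $C^*$ can always be placed. If $k$ is the largest arity in $\Gamma$, there are at most $|\Gamma|n^{k+1}$ deletions.

Suppose the final $H$ were inequivalent to $C^*$. By Lemma 2, some gate of $C^*$ would be wrong in $H$. Its witness pair received the same answers from $C^*$ as from $H$, so that gate would be wrong in $C^*$ itself, which is impossible. Together with Lemma 3, this proves Theorem 1.

## 4 Every Extension Problem Is a Learning Problem

**Theorem 4.** *For every polynomial-time predicate $R$ there is a basis $\Gamma$, on a finite alphabet depending on $R$, such that learning $\Gamma$ is equivalent to $\mathrm{EXT}(R)$. The basis consists of two constants and nine functions of arity one or two. It can be computed from a machine for $R$ and a polynomial bound on its running time. With an oracle for $\mathrm{EXT}(R)$, the learner makes $O(n^2)$ value injection queries.*

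We hide a bit at the start of a long path. The bit reaches the output if the choices made along the way spell a solution, which is verified by a computation carried along with the bit. A learner who overwrites the computation also overwrites the bit.

The main difficulty is the upper bound. Gates that can carry out a computation can also be miswired, and a miswired circuit might encode a much harder problem than $\mathrm{EXT}(R)$. We therefore give the gates an alarm, which releases the bit regardless of the computation. It cannot be triggered along the bit's path in a correctly wired circuit. We show that any miswiring that matters lets the learner trigger it by disabling a bounded number of wires.

### 4.1 Verification by a recurrence

Let $\Lambda=\{\square\}\cup\{0,1\}^2$, where $\square$ is a blank. A word $z\in\Lambda^W$ **spells** $(x,Y)$ if deleting its blanks leaves $(x_1,y_1)\cdots(x_m,y_m)$ and $Y=\{j:y_j=1\}$.

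Given an alphabet $\Delta\supseteq\Lambda\cup\{\#\}$ and a map $\delta:\Delta^3\to\Delta$, the **history** of $z$ is defined by $c_{-2}=c_{-1}=c_0=\#$, by $c_i=z_i$ for $1\le i\le W$, and by
$$c_i=\delta(c_{i-W-2},\,c_{i-W-1},\,c_{i-W})\qquad(i>W).$$
The next lemma is the usual computation tableau, with a clock that makes the time of acceptance independent of the solution.

**Lemma 5.** *There are a finite $\Delta$, a map $\delta$, a set $F\subseteq\Delta\setminus\{\#\}$, a positive integer $\kappa$, and sets $\Phi(W)$ of integers greater than $W$, with the following property. If $W\ge1$ and $z\in\Lambda^W$ spells $(x,Y)$, then*
$$c_N\in F\iff N\in\Phi(W),\quad W\ge(|x|+2)^\kappa,\quad\text{and}\quad R(x,Y).$$
*An element of $\Phi(W)$ can be written in unary in time polynomial in $W$.*

*Proof.* For large enough $\kappa$, the last two conditions can be decided from $z$ in polynomial time and linear space. Take a one-tape machine that does so within its $W$ input cells and leaves its verdict in the first cell. On a separate track, run a clock that ignores the input letters. At a polynomially bounded time $\tau(W)$, later than the first machine's halting time on all inputs of length $W$, the clock marks the first cell as ready. Both tracks then remain unchanged.

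Each cell of the joint configuration is determined by the three cells around it at the preceding time. Let $\delta$ be this rule, with $\#$ as an end marker and $\delta(\cdot,\#,\cdot)=\#$. Both heads are launched, in the first step, at the input letter whose left neighbor is $\#$.

By induction, $c_{t(W+1)}=\#$, and $c_{t(W+1)+j}$ is cell $j$ at time $t$ for $1\le j\le W$. Let $F$ consist of the symbols that are ready and carry a positive verdict, and put $\Phi(W)=\{t(W+1)+1:t\ge\tau(W)\}$. □

### 4.2 The gates

We first define a basis $\Gamma_0$ on an alphabet $\Sigma_0$. One more coordinate will be added in Section 4.5.

The symbols of $\Sigma_0$ are $\bot$, $0$, $1$, and **tokens**. A token has a **type** in $\{\mathrm I,\mathrm{I}',\mathrm{II},\mathrm{II}',\mathrm{III}\}$, a **bit**, and a **record**. The record contains:

- three flags, *alarm*, *spoiled* and *running*;
- a *choice* $y\in\{0,1\}$;
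- three marks, *now*, *prev* and *up*, each in $\{0,1,\mathsf{start},\mathsf{none}\}$;
- a *window* in $\Delta^3$.

To **push** a symbol is to append it to the window and drop the oldest symbol.

Each nonconstant gate selects one input as its **carrier**, and outputs $\bot$ if no input qualifies. Except for the exit gate, it outputs the carrier's token with the changes listed below.

**Keys.** For $\beta\in\{0,1\}$, the constant $\mathsf{key}_\beta$ is the token of type I with bit $\beta$. Its flags are off, $y=0$, $\mathit{now}=\mathit{up}=\mathsf{start}$, $\mathit{prev}=\mathsf{none}$, and its window is $(\#,\#,\#)$.

**Relays.** For $t\in\{\mathrm I,\mathrm{II}\}$, the gate $\mathsf{relay}_t(p)$ takes $p$ as carrier if it has type $t$, and changes the type to $t'$.

**Switches.** There are two switches. The gate $\mathsf{choose}(p,o)$ has source type $t=\mathrm I$ and output type II. The gate $\mathsf{stamp}(p,o)$ has source type $t=\mathrm{II}$ and output type III. Both select their carrier as follows.

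- If $o$ has type $t'$, it is the carrier, and we put $\varepsilon=0$. The gate **raises** the alarm, turning that flag on, if $p$ does not have type $t$ or if $\mathit{now}(p)\ne\mathit{now}(o)$. It also inherits the alarm from $p$ if $p$ has type $t$ and its alarm is on.
- Otherwise, if $p$ has type $t$, it is the carrier, and we put $\varepsilon=1$. We say that the switch **shortcuts**.

The gate $\mathsf{choose}$ then sets $y:=\varepsilon$. The gate $\mathsf{stamp}$ sets $(\mathit{prev},\mathit{now}):=(\mathit{now},\varepsilon)$, and turns on *spoiled* if $\varepsilon=1$.

**Writes.** For a label $\lambda\in\{0,1,\square\}$, the gate $\mathsf{write}_\lambda(p)$ takes $p$ as carrier if it has type III, and outputs type I. It pushes $\square$ if $\lambda=\square$, and $(\lambda,y)$ otherwise. It sets $\mathit{up}:=\mathsf{start}$, and turns on *spoiled* if *running* is on.

**Steps.** The gate $\mathsf{step}(p,u)$ takes $p$ as carrier if it has type III, outputs type I, and turns on *running*.

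- If $u$ has type I, the gate raises the alarm when $\mathit{prev}(u)\ne\mathit{up}(p)$. It then sets $\mathit{up}:=\mathit{now}(u)$ and pushes $\delta(\mathit{window}(u))$.
- Otherwise, it raises the alarm and sets $\mathit{up}:=\mathsf{start}$.

**Exit.** The gate $\mathsf{exit}(p)$ takes $p$ as carrier if it has type I. It outputs the bit of $p$ if the alarm is on, or if *spoiled* is off and the last symbol of the window is in $F$. Otherwise it outputs $\bot$.

These are the eleven functions of $\Gamma_0$. We name wires after their gates. Each gate other than the exit produces tokens of a single type, which we also call the type of its wire.

An experiment **exposes** a key wire $w$ if exchanging $\mathsf{key}_0$ and $\mathsf{key}_1$ at $w$ changes the output.

**Lemma 6.** *An experiment exposes $w$ if and only if there is a path from $w$ to the output whose wires are free and not $\bot$, and in which each wire is the carrier of the next. In that case the bit at the output is the bit of $w$. Exposure does not depend on the bits of the keys.*

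We call this path the **route**.

*Proof.* Bits have no influence on types, records, the selection of carriers, or whether a value is $\bot$. So a wire other than $w$ changes value exactly when it is free, is not $\bot$, and its carrier changes value. Bits are copied from carriers. □

### 4.3 Hardness

A **chain** from a key wire $w$ is a sequence of wires
$$d_0=w,\ a_1,\ b_1,\ d_1,\ \dots,\ a_N,\ b_N,\ d_N,$$
followed by the output wire, in which each wire is the first input of the next. The $a_i$ are choose wires, the $b_i$ are stamp wires, each $d_i$ with $i\ge1$ is a write or step wire, and the output is an exit wire.

The chain is **regular** of width $W$, where $1\le W\le N$, if $d_1,\dots,d_W$ are write wires and each later $d_i$ is a step wire with second input $d_{i-W}$.

A switch of source type $t$ is **equipped** if its second input is a $\mathsf{relay}_t$ wire fed by its first input. An experiment is **honest** for a chain if all wires of the chain are free, and each of its switches either shortcuts or is equipped with a free relay.

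For a regular chain, an honest experiment determines a word $z\in\Lambda^W$. Let $\lambda_i$ be the label of $d_i$. Then $z_i=\square$ if $\lambda_i=\square$. Otherwise $z_i=(\lambda_i,y_i)$, where $y_i=1$ exactly when $a_i$ shortcuts.

**Lemma 7.** *An honest experiment on a regular chain exposes $w$ if and only if no $b_i$ shortcuts and the history of its word has $c_N\in F$.*

*Proof.* Put $\mu_0=\mathsf{start}$. For $i\ge1$, put $\mu_i=1$ if $b_i$ shortcuts and $\mu_i=0$ otherwise. By induction on $i\geq1$, the token on $d_i$ has
$$\mathit{now}=\mu_i,\qquad \mathit{prev}=\mu_{i-1},\qquad \mathit{up}=\mu_{\max(0,i-W)},\qquad \mathit{window}=(c_{i-2},c_{i-1},c_i).$$
A switch that uses its relay sees the same record on both inputs. A step wire $d_i$ compares $\mathit{prev}(d_{i-W})$ with $\mathit{up}(b_i)=\mathit{up}(d_{i-1})$, and both are $\mu_{i-W-1}$. So no alarm is raised. The token is spoiled exactly when some stamp shortcuts. The claim now follows from the definition of the exit gate. □

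**Lemma 8.** *From $(x,S)$ we can construct in polynomial time a $\Gamma_0$-circuit with one key wire that can be exposed if and only if $(x,S)\in\mathrm{EXT}(R)$.*

*Proof.* Let $m=|x|$, put $W=(m+2)^\kappa$, and choose $N\in\Phi(W)$ as in Lemma 5. Build a regular chain whose write labels are $x_1,\dots,x_m$ followed by blanks. For $i\in S$, let both inputs of $a_i$ be $d_{i-1}$. Equip every other switch with a relay.

If $Y\supseteq S$ is a solution, fix the relays of the $a_i$ with $i\in Y\setminus S$ to $\bot$. This experiment is honest, no stamp shortcuts, and its word spells $(x,Y)$. It exposes the key by Lemmas 5 and 7.

Conversely, suppose an experiment exposes the key. Following carriers backward from the output shows that the route contains the entire chain. Thus the chain is free, and so is every relay used as a carrier. For $i\in S$, both inputs of $a_i$ have type I, so $a_i$ shortcuts. The experiment is therefore honest, and its word spells $(x,Y)$ for some $Y\supseteq S$. Lemmas 5 and 7 give $R(x,Y)$. □

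### 4.4 Circuits of arbitrary topology

Now let $w$ be a key wire in an arbitrary, known $\Gamma_0$-circuit. We show how to expose it, whenever that is possible, with an oracle for $\mathrm{EXT}(R)$.

A **knockout** fixes to $\bot$ all key wires other than $w$, together with a set $Z$ of wires not containing $w$. It leaves the remaining wires free. It is **small** if $|Z|\le2^{12}$. We make no attempt to optimize this constant.

In a knockout, following carriers from any wire that is not $\bot$ leads to $w$. Hence a knockout exposes $w$ exactly when its output is not $\bot$.

Call a wire **live** if it carries a token. Call an edge into a non-exit wire **proper** if its tail has the type required of a carrier in that input position. The gate definitions give two facts about knockouts.

- A wire is live exactly when it is reached from $w$ by a path of free wires and proper edges.
- The alarm is on at a live wire exactly when that wire is reached, by such a path, from a live wire at which the alarm is raised.

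**Lemma 9.** *Some small knockout exposes $w$ in each of the following cases.*

1. *The output is not an exit wire, and some experiment exposes $w$.*
2. *The output is an exit wire, and some knockout gives its input a type I token with the alarm on.*

*Proof.* In the first case the edges of the route are proper, so $Z=\emptyset$ suffices.

In the second case, the alarm is raised at a live wire $v$ and travels along proper edges and live wires to the input of the exit. Let $B$ be the set of wires having a directed path of length at most 11 to $v$. Then $|B|<2^{12}$.

We claim that the set of live wires in $B$ determines whether the alarm is raised at $v$. In a knockout, the carrier of a live wire is determined by which of its inputs are live. Following carriers backward from a live wire, we reach a stamp wire or $w$ within four steps. We also reach a write wire, a step wire or $w$ within four steps. Therefore *now* is determined by liveness within distance 5, and *prev* and *up* are determined by liveness within distance 10. The test at $v$ uses only the types and marks of its inputs, which proves the claim.

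Let $Z$ consist of the wires of $B$ that are not live. In the resulting small knockout, every previously live wire is still live, and the wires of $Z$ are not. The alarm is therefore still raised at $v$ and still reaches the input of the exit. The output is not in $B$, by acyclicity, so it is free and releases the bit. □

The next lemma shows that the only remaining way to expose $w$ is to carry out the intended computation. Given a chain, a **chain knockout** is a knockout whose free wires are the wires of the chain and some of the relays fed by them.

**Lemma 10.** *Suppose that some experiment exposes $w$, but no small knockout does. Then there is a regular chain from $w$ whose stamp wires are all equipped. Every chain knockout for it is honest, and at least one exposes $w$.*

*Proof.* By Lemma 9, the output is an exit wire. Let $e$ expose $w$, with route $\rho$. The types force $\rho$ to visit wires $d_0=w,a_1,b_1,d_1,\dots,d_N$ and then the output, with the kinds of gates prescribed for a chain. Its only other wires are relays, each immediately before a switch. Call the $a_i$, $b_i$ and $d_i$ the **main** wires. We do not yet know that they form a chain.

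For a set $T$ of relays fed by main wires, let $e[T]$ be the knockout whose free wires are the main wires, the output, and $T$. Let $T_0$ be the set of relays on $\rho$. The edges of $\rho$ up to $d_N$ are proper, so Lemma 9 gives the following.

> (∗) If a main wire $v$ is live in $e[T]$, and $T$ contains all relays after $v$ on $\rho$, then no alarm is raised at $v$ in $e[T]$.

*Step 1: the experiment $e[T_0]$ exposes $w$.* All main wires are live in $e[T_0]$, and by (∗) none raises the alarm. It follows that the first input of every main switch is a main wire of its source type. Likewise, the second input of every main step wire is a main wire of type I. By acyclicity, these inputs come earlier on $\rho$.

The only inputs of wires on $\rho$ that can lie off $\rho$ are therefore second inputs of switches that shortcut in $e$. Such an input is ignored in both $e$ and $e[T_0]$. By induction along $\rho$, the two experiments give the same values to all its wires. Thus $e[T_0]$ exposes $w$ with the alarm off.

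The token on $d_N$ must then be unspoiled, and its window must end in $F$. Consequently $N\ge1$, and $\rho$ enters each $b_j$ through a relay $o_j\in T_0$. Also, for some $W\geq0$, the wires $d_1,\dots,d_W$ are write wires and the later $d_i$ are step wires.

The first input of each main wire other than $w$ is an earlier main wire, joined to it by a proper edge. So all main wires are live in every $e[T]$. For a given $T$, put
$$\mu_{-1}=\mathsf{none},\qquad\mu_0=\mathsf{start},\qquad
\mu_j=\begin{cases}0&\text{if }o_j\in T,\\1&\text{if }o_j\notin T\end{cases}\quad(j\ge1).$$

*Step 2: the switches are correctly wired.* Let $v$ be a main switch of source type $t$, and let $v^-$ be the preceding main wire. We claim two things. The first input of $v$ is $v^-$. And if its second input is a $\mathsf{relay}_t$ wire fed by a main wire of type $t$, then that main wire is $v^-$.

Suppose $v$ is the first switch on $\rho$ for which the claim fails. The route enters $v$ from $v^-$, directly or through a relay. So in either kind of failure, the second input of $v$ is a $\mathsf{relay}_t$ wire $o$ fed by a main wire $q$, its first input is a main wire $p\neq q$, and both $p$ and $q$ have type $t$.

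By the choice of $v$, in every $e[T]$ each main wire strictly between $w$ and $v$ receives its token from the preceding main wire, directly or through a relay. For main wires before $v$ we therefore have
$$\mathit{now}(d_j)=\mu_j,\qquad \mathit{now}(a_{j+1})=\mu_j.$$
Hence $\mathit{now}(p)=\mu_j$ and $\mathit{now}(q)=\mu_l$ for two distinct indices $j,l\ge0$ that do not depend on $T$.

Let $h=\max(j,l)\ge1$. The wire $b_h$ precedes $v$. Also $o\ne o_h$: if $o$ lies on $\rho$, it is the carrier of $v$ in $e$ and so immediately precedes $v$, whereas $o_h$ immediately precedes $b_h$.

Take $T=(T_0\setminus\{o_h\})\cup\{o\}$. One of $\mu_j,\mu_l$ is now $1$, and the other is $0$ or $\mathsf{start}$. The relay $o$ is live, so $v$ raises the alarm, contrary to (∗).

This proves the claim. The main wires and the output form a chain, every $b_j$ is equipped, and every $e[T]$ is honest.

*Step 3: the chain is regular.* Suppose $i>W$ is least such that the second input of $d_i$ is some $d_j$ with $j\ne i-W$. Here $0\le j<i$. In every $e[T]$,
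$$\mathit{prev}(d_j)=\mu_{j-1},\qquad \mathit{up}(b_i)=\mathit{up}(d_{i-1})=\mu_{i-1-W}.$$
The last equality holds by the choice of $i$ if $i-1>W$. If $i-1=W$, it holds because keys and writes have $\mathit{up}=\mathsf{start}$.

The indices $j-1$ and $i-1-W$ are distinct and lie between $-1$ and $i-1$. Let $h$ be the larger. Take $T=T_0$ if $h=0$, and $T=T_0\setminus\{o_h\}$ otherwise. The two marks then differ, so $d_i$ raises the alarm, contrary to (∗).

Thus the second input of $d_i$ is $d_{i-W}$ for every $i>W$. Finally, $W\ge1$, since otherwise $d_1$ would be its own input. □

**Find-Exposure.** The following procedure evaluates experiments on the known circuit and makes no value injection queries.

1. Try all small knockouts. If one exposes $w$, return it.
2. Follow first inputs backward from the output. Fail unless this gives a regular chain from $w$ with all stamps equipped.
3. Let $d_{i_1},\dots,d_{i_m}$ be its write wires with nonblank labels, in order, and let $x$ be the string of their labels. Put $S=\{j:a_{i_j}\text{ is not equipped}\}$.
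4. Use the oracle to find a solution $Y\supseteq S$ for $x$. Fail if there is none.
5. Form the chain knockout that frees exactly the relays of the chain's equipped switches other than the $a_{i_j}$ with $j\in Y$. Return it if it exposes $w$, and fail otherwise.

**Lemma 11.** *With an oracle for $\mathrm{EXT}(R)$, Find-Exposure runs in polynomial time and returns an experiment exposing $w$ whenever one exists.*

*Proof.* There are polynomially many small knockouts, so the time bound is immediate. Suppose $w$ can be exposed and step 1 does not succeed. Then step 2 finds the chain of Lemma 10.

Some honest experiment on that chain exposes $w$. Its word spells $(x,Y_0)$, with $Y_0\supseteq S$ because unequipped switches must shortcut. By Lemmas 5 and 7, $Y_0$ is a solution, $N\in\Phi(W)$, and $W\ge(m+2)^\kappa$. In particular, step 4 finds some solution $Y$.

The experiment of step 5 is honest by Lemma 10. Distinct equipped switches of a chain have distinct relays. Hence no stamp shortcuts, and $a_{i_j}$ shortcuts exactly when $j\in Y$. The word spells $(x,Y)$. The conditions on $N$ and $W$ do not involve the solution, so Lemmas 5 and 7 show that this experiment exposes $w$. □

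### 4.5 The learning algorithm

It remains to make the wiring visible to the learner. Let $\Sigma=\Sigma_0\times\mathbb Z_{11}$. Put $\iota(\mathsf{key}_0)=\iota(\mathsf{key}_1)=0$, and give the other nine functions distinct numbers $\iota(g)\in\{1,\dots,9\}$.

Extend each $g\in\Gamma_0$ to $\Sigma$. On first coordinates it acts as before. On second coordinates it computes
$$\iota(g),\qquad \iota(g)+h_1,\qquad\text{or}\qquad\iota(g)+h_1+2h_2,$$
according to its arity, where $h_1,h_2$ are the second coordinates of its inputs. These extensions form the basis $\Gamma$.

**Lemma 12.** *In polynomial time and with $O(n^2)$ queries, we can find all wires of a $\Gamma$-circuit that have a path to the output, together with their gates, except for the bits of the keys.*

*Proof.* Search breadth-first backward from the output. When we process $v$, we know a shortest path $\pi$ from $v$ to the output, and the gates of the wires after $v$ on it. Leave $\pi$ free and fix every other wire $u$ to $(\bot,h_u)$.

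Because $\pi$ is shortest and the circuit is acyclic, each wire after $v$ reads no wire of $\pi$ except its predecessor. The predecessor has total coefficient 1, 2 or 3, which is invertible modulo 11. We can therefore recover the second coordinate of $v$ from the answer.

No input of $v$ lies on $\pi$, so this coordinate is $\iota(g)+\sum_u\alpha_uh_u$, where $g$ is the function of $v$. The coefficient $\alpha_u$ is 0, 1, 2 or 3 according as $u$ is not an input of $v$, is only its first input, is only its second input, or is both. Querying the zero vector and the unit vectors determines all these quantities. □

The learner applies Lemma 12 and gives constant gates to the wires not found, which cannot affect the output. It provisionally sets all key bits to 0. For each key wire it runs Find-Exposure on the first coordinates of this circuit.

If an experiment is returned, the learner queries it, with zeros in the second coordinates of the fixed wires. By Lemma 6, the answer shows the true bit of that key. If none is returned, Lemmas 6 and 11 show that the bit has no effect on behavior, whatever the other bits are. The resulting circuit is thus behaviorally equivalent to $C^*$.

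Conversely, take the circuit of Lemma 8 with each of its two possible key bits, and regard both versions as $\Gamma$-circuits. Their second coordinates always agree, so they are inequivalent exactly when $(x,S)\in\mathrm{EXT}(R)$. By Theorem 1, a learner for $\Gamma$ decides $\mathrm{EXT}(R)$. All the constructions are effective, and the proof of Theorem 4 is complete.

### 4.6 Consequences

**Corollary 13.** *Up to polynomial-time Turing equivalence, the learning problems of bases are exactly the extension problems. Moreover, the following hold for bases of fan-in at most two, with the finite alphabet allowed to vary.*

1. *Learning is equivalent to factoring for some basis, and to graph isomorphism for another.*
2. *If $\mathrm P\ne\mathrm{NP}$, there are infinitely many pairwise inequivalent learning problems that are neither solvable in polynomial time nor NP-hard.*
3. *If $\mathrm P\ne\mathrm{NP}$, no algorithm decides from the gate tables whether a basis is learnable in polynomial time.*

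*Proof.* The characterization combines Theorems 1 and 4. Part 1 follows from the examples in Section 2.3.

For part 2 we use Ladner's construction [13] in the following form. For each decidable $A\notin\mathrm P$, there is a set $L$ of lengths, recognizable in polynomial time in unary, such that $A_L=\{z\in A:|z|\in L\}$ satisfies $A_L\notin\mathrm P$ and $A\notin\mathrm P^{A_L}$. If $A=\mathrm{EXT}(R)$, then $A_L$ is the extension problem of the predicate "$R(x,Y)$ and $2|x|\in L$." Starting from satisfiability and iterating gives a strictly descending sequence of extension problems outside P. Apply Theorem 4 to each.

For part 3, let $M$ be a Turing machine. Let $R_M(x,Y)$ say that $Y$ satisfies the formula $x$ and that $M$ halts on empty input within $|x|$ steps. Then $\mathrm{EXT}(R_M)$ is empty if $M$ does not halt, and NP-complete if it does. The corresponding basis is computable from $M$. If $\mathrm P\ne\mathrm{NP}$, it is learnable in polynomial time exactly when $M$ does not halt. □

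## 5 A Dichotomy for Boolean Circuits

In this section $\Sigma=\{0,1\}$, and polynomials are taken over $\mathrm{GF}(2)$. Let $\mathcal A$ consist of the affine functions, including constants, and the functions that are the AND or NAND of a subset of their arguments. Define $\mathcal O$ in the same way with OR and NOR. The duality that sends $g(x)$ to $\overline{g(\bar x)}$ exchanges the two classes.

**Theorem 14.** *Let $\Gamma$ be a Boolean basis. If $\Gamma\subseteq\mathcal A$ or $\Gamma\subseteq\mathcal O$, then $\Gamma$-circuits are learnable in polynomial time. Otherwise, learning $\Gamma$ is equivalent to satisfiability.*

Since $\mathrm{INEQ}(\Gamma)\in\mathrm{NP}$, the theorem follows from Theorem 1 and Lemmas 15 and 17.

### 5.1 The learnable bases

**Lemma 15.** *If $\Gamma\subseteq\mathcal A$ or $\Gamma\subseteq\mathcal O$, then $\mathrm{INEQ}(\Gamma)\in\mathrm P$.*

*Proof.* By duality, assume $\Gamma\subseteq\mathcal A$. By Lemma 2, it suffices to decide whether a gate $\gamma$ is wrong for $w$ in $C$.

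The inputs of $w$ in $C$ have the same values in both experiments of a witness pair, so they may be fixed as well. We therefore enumerate the constantly many assignments $\alpha$ to the inputs of $\gamma$ and of the true gate on which the two gates disagree. For each, we must decide whether some experiment extending $\alpha$ distinguishes $w=0$ from $w=1$.

Substitute $\alpha$ into the circuit. Regard the gate of each remaining wire as a function of its distinct remaining input wires. These functions still belong to $\mathcal A$. Keep an edge $(u,v)$ only when the function of $v$ depends on $u$. If no path from $w$ to the output remains, no such experiment exists.

Otherwise, take a shortest path and fix all remaining wires off it to 1. Each later wire on the path depends on exactly one path wire, its predecessor. A function in $\mathcal A$ changes with any variable on which it depends, provided the other such variables are 1. Hence a change at $w$ reaches the output. □

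### 5.2 The hard bases

A **minor** of $g$ is a function $V(x,y)$ obtained by substituting one of $x,y,0,1$ for each argument. It is a **$b$-valve** if it depends on $x$ when $y=b$ and does not when $y=\bar b$. A valve has the form $(x+\alpha)(y+\beta)+c$, so it also depends on $y$ for a suitable value of $x$.

**Lemma 16.** *Every $g\notin\mathcal A$ has a 0-valve as a minor, and every $g\notin\mathcal O$ has a 1-valve as a minor.*

*Proof.* The statements are dual, so we prove the first. Write $g$ as a multilinear polynomial, with $x_M=\prod_{i\in M}x_i$. Choose $M$ minimal under inclusion such that $|M|\ge2$ and $x_M$ occurs. Setting all variables outside $M$ to 0 leaves $c+x_M+\sum_{i\in I}x_i$ for some $I\subseteq M$.

If $I\ne\emptyset$, choose $i\in I$ and $j\in M\setminus\{i\}$. Put $x_i=x$ and $x_j=y$, and set the rest of $M$ to 1. The coefficient of $x$ is $1+y$, as required.

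If $I=\emptyset$, then since $g\notin\mathcal A$, some monomial $x_{M'}$ of $g$ has $M'\setminus M\ne\emptyset$. Choose $D$ minimal among these nonempty differences. Identify all variables of $D$ with one variable $t$, and set those outside $M\cup D$ to 0. The result is $c+x_M+tq$, where $q$ is a nonzero polynomial in the variables of $M$. There are three cases.

- If $q$ is not monotone, fix all its variables but one so that it becomes $1+y$ in the remaining variable $y$. Put $t=x$.
- If $q$ is monotone and nonconstant, put $x$ for every variable of $M$, and put $t=y$. This gives $c+x+xy$.
- If $q=1$, put $x$ for $t$ and for one variable of $M$, put $y$ for another, and set the rest of $M$ to 1. This also gives $c+x+xy$.

In every case the coefficient of $x$ is $1+y$. □

The following reduction chooses a path through one literal of each clause, as in the hardness proof for paths avoiding forbidden pairs [10]. It extends the hardness of AND/OR circuits in [4]. The additional issue is that the learner can overwrite the constants used in minors.

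**Lemma 17.** *If $\Gamma\not\subseteq\mathcal A$ and $\Gamma\not\subseteq\mathcal O$, then $\mathrm{INEQ}(\Gamma)$ is NP-hard.*

*Proof.* By Lemma 16, there are a 0-valve $V_0$ and a 1-valve $V_1$ that are minors of functions in $\Gamma$. Given a 3-CNF formula $\varphi$, create an input wire $x_i$ for each variable and two further input wires $z_0,z_1$. We implement a minor by a single gate that reads $z_0$ and $z_1$ in place of 0 and 1.

Choose $f\in\Gamma$ and tuples $\alpha,\alpha'$ with $f(\alpha)\ne f(\alpha')$. We build circuits $C$ and $D$ that differ only at one wire $t_0$. Its gate is $f(z_{\alpha_1},\dots,z_{\alpha_k})$ in $C$ and $f(z_{\alpha'_1},\dots,z_{\alpha'_k})$ in $D$.

After $t_0$ comes a series of **filter** wires. There is one for every way of obtaining a nonconstant unary function from a function in $\Gamma$ by setting all arguments but one to constants. Each filter applies its minor to the preceding wire.

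Then comes one stage for each clause. Let $t$ be the last wire constructed. For each literal of the clause, satisfied by $x_i=b$, create a wire $V_b(t,x_i)$. Combine these literal wires by a binary tree of $V_0$ gates. The root feeds the next stage, and the last root is the output.

Suppose $\varphi$ is satisfiable. Fix the $x_i$ to a satisfying assignment, and fix $(z_0,z_1)=(0,1)$. In each clause choose a true literal. Along its path to the root, fix the other input of each tree gate so that a change passes through. The difference at $t_0$ then reaches the output.

Conversely, suppose $C(e)\ne D(e)$. Say that a wire **differs** if its values in the two circuits differ. A differing wire is free and, unless it is $t_0$, has a differing input. Thus $t_0$, every filter, and at least one literal wire per clause differ. Since $t_0$ differs, the values of $z_0$ and $z_1$ are distinct.

If these values are $(0,1)$, every differing literal wire corresponds to a true literal, and $\varphi$ is satisfied.

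If they are $(1,0)$, the filters show that whenever a function $g\in\Gamma$ is sensitive to an argument at a tuple $\beta$, it is sensitive to that argument at $\bar\beta$. The converse follows by exchanging $\beta$ and $\bar\beta$. Therefore $g(\beta)+g(\bar\beta)$ is constant. The wire implementing $V_b(t,x_i)$ now computes $V_b(\bar t,\bar x_i)$, up to a fixed negation, so it can differ only if $\bar x_i=b$. The complementary assignment satisfies $\varphi$. □

## 6 Discussion

For circuits over a fixed finite basis, we have identified the class of problems represented by learning with value injection queries: it is the class of extension problems of NP. On two symbols only the easiest and the hardest of these occur, and the gate tables show which. Over general finite alphabets all of them occur, already at fan-in two. Unless P = NP, a criterion for efficient learning that covers all finite bases must therefore be undecidable.

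Our alphabets are large and depend on the problem being represented. We do not know the smallest alphabet on which the dichotomy fails, or whether it holds for three symbols. Our construction also supplies only two default values. It would be interesting to know whether the same range of complexities occurs when every symbol is available as a default.
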